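# The Exact Implicit Bias of Noisy-SGD: With Applications to the Batch-Size Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy-SGD, the unclipped form of DP-SGD, adds isotropic Gaussian noise to every mini-batch gradient. At equal step size and equal noise, it is observed to generalize better with small batches. Existing theory either replaces the isotropic noise by a vanishing multiplicative one, or sends the step size to zero, which erases the batch size. We analyse the algorithm itself, with $n$ examples, fixed step size $\gamma$ and fixed batch size $B$, in the limit of small noise level $\tau$. For every smooth overparametrized regression model, the iterates follow a diffusion on the mean-square stable interpolators. Its generator is exactly that of Langevin dynamics plus the drift of label-noise SGD, with label variance $n\gamma\tau^2/2$. For $B=1$ we find its stationary law in closed form, for a class of models that includes matrix factorizations. Finally, we determine the test error of a Diagonal Linear Network in a sparse regression problem. From an initialization at which SGD learns nothing, every sufficiently small isotropic noise leads to the soft-thresholding of the ground truth at level $B/(\gamma n)$.

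## 1 Introduction

An overparametrized model fits its training data in many ways, and the optimizer decides which one is returned. For Stochastic Gradient Descent (SGD), this implicit bias depends on the batch size, and smaller batches often give lower test error (Keskar et al., 2017). The usual explanation is the shape of the mini-batch noise. Spherical Gaussian noise serves as the standard example of a noise without this benefit (HaoChen et al., 2021).

Private training combines the two noises. DP-SGD (Abadi et al., 2016) adds spherical noise to a sum of clipped gradients, and its privacy analysis favors very large batches. Sander et al. (2023) found on ImageNet that small batches remain much better when the noise on the averaged gradient is held fixed. Sander, Sylvestre and Durmus (2024) found the same gap without clipping, even when the injected noise is longer than the gradient. They proposed that Gaussian noise amplifies the implicit bias of SGD.

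Their theory concerns a continuous surrogate on Diagonal Linear Networks (DLNs), in which the injected noise is multiplied by the weights and vanishes with the loss. It does not determine the test error, and the case of constant noise is left open. We treat the discrete algorithm with constant, additive, isotropic noise. Our contributions are:

1. For every smooth overparametrized model, step size and batch size, we identify the small-noise limit of Noisy-SGD near its mean-square stable interpolators (Theorem 1). The whole effect of the batch size is that of an induced label noise. Interpolators that are strictly unstable in mean square are generically left on a faster time scale (Proposition 2).
2. When $B=1$ and the per-sample model gradients have equal norms, the limit samples the interpolators under the explicit prior $(1-\frac\gamma2\operatorname{tr}H)_+^{n/2}$, where $H$ is the Hessian of the loss (Theorem 2).
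3. For a DLN with sparse ground truth $\beta^*$, we prove that the test error tends to $|\beta^*|^2$ without noise, and to $\sum_j\min\{|\beta_j^*|,B/(\gamma n)\}^2$ with noise (Theorem 3).

The last result establishes both the amplification by noise and the batch-size gap, from the usual constant initialization.

## 2 Background and Related Work

### 2.1 Differential Privacy

**DP-SGD.** Differential privacy (Dwork et al., 2006) bounds the influence of one record on the law of the output. DP-SGD obtains it by clipping each per-sample gradient to a norm $C_0$ and adding noise of standard deviation $C_0\sigma$ to each coordinate of the batch sum. The optimizer sees the effective noise $\tau=C_0\sigma/B$. As in the experiments above, we compare batch sizes at fixed $\gamma$, $\tau$ and number of steps. Stochastic differential equations have also been used to study the convergence of DP-SGD (Compagnoni et al., 2026). Our subject is which minimizer it selects.

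### 2.2 Implicit Bias of SGD

**Motion along the interpolators.** Building on Katzenberger (1991), Li et al. (2022) derived the limit of SGD along a manifold of minimizers as $\gamma\to0$. Isotropic noise gives a Brownian motion with a log-determinant drift. Label noise decreases $\operatorname{tr}H$ (Blanc et al., 2020), with a finite-step correction found by Damian et al. (2021). Shalova et al. (2024) showed that, as $\gamma\to0$, mini-batching alone gives a trivial motion and does not change the form of the label-noise regularizer. At fixed $\gamma$ and $B$, the fast motion is a product of random matrices and may have few finite moments, so these limit theorems do not apply. We keep their idea of projecting on the manifold, and use the perturbed test function method (Kushner, 1984).

**Stability.** Mean-square stability of SGD is studied by Wu et al. (2018), Ma and Ying (2021) and Mulayoff and Michaeli (2024). Finite-step moment equations appear in Ziyin et al. (2022) and Schmid and Murray (2026). Chemnitz and Engel (2024) proved that the possible limits of noiseless SGD are governed by a weaker condition, the sign of a Lyapunov exponent. Andreyev and Beneventano (2024) observed that SGD trains near a stochastic stability threshold.

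**Diagonal Linear Networks.** Without injected noise, the solution depends on the initialization (Woodworth et al., 2020), which SGD effectively shrinks (Pesme et al., 2021; Even et al., 2023). Stability bounds its $\ell_1$ norm by a multiple of $B/\gamma$ (Wu and Su, 2023), a bound of order $n$ in our regime and too weak to imply generalization. Label noise leads to a Lasso whose penalty grows with the step size and the noise level (Pillaud-Vivien et al., 2022). Our penalty decreases with the step size and does not depend on the noise level.

## 3 Implicit Bias of Noisy-SGD

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. $\operatorname{Diag}(U)$ is the diagonal part of $U$.

### 3.1 Noisy-SGD

Let $h_1,\dots,h_n\in C^\infty(\mathbb R^p)$ be the predictions on the training inputs, with $p>n$. The residuals are $r_i=h_i-y_i$ and the loss is $|r|^2/(2n)$. Let $J$ be the $n\times p$ Jacobian of $r$, and put $G=JJ^\top$ and $H=J^\top J/n$. At an interpolator, $H$ is the Hessian of the loss. Noisy-SGD is
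$$\theta_{k+1}=\theta_k-\gamma\big(J(\theta_k)^\top D_k\,r(\theta_k)-\tau Z_k\big),\qquad Z_k\sim\mathcal N(0,I_p).\tag{1}$$
The diagonal matrix $D_k$ has entries $1/B$ on the $k$-th batch and $0$ elsewhere. All draws are independent. We put $s=\gamma\tau$.

A batch is either a uniform subset of size $B$, or a Poisson sample of rate $B/n$. In both cases $\mathbb ED=I/n$, $\mathbb ED^2=I/(nB)$, and
$$\mathbb E[DUD]=\frac{c_1}{n^2}U+\frac{c_2}{n}\operatorname{Diag}(U),\qquad c_2=\frac1B-\frac{c_1}n.\tag{2}$$
Here $c_1=\frac{n(B-1)}{B(n-1)}$ for uniform subsets and $c_1=1$ for Poisson sampling.

### 3.2 Warm-up: Linear Least Squares

For a linear model with $G\succ0$, the residual obeys $r_{k+1}=(I-\gamma GD_k)r_k+sJZ_k$. Its second moment is propagated by the order-preserving map
$$\mathcal A(U)=\mathbb E\big[(I-\gamma GD)\,U\,(I-\gamma GD)^\top\big].$$
Call $G$ *stable* if $\mathcal A$ has spectral radius less than $1$. The stationary covariance of $r$ is then $s^2V$, where $V=\mathcal A(V)+G$.

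Suppose instead that we inject no noise, but add fresh Gaussian noise of variance $n\gamma\tau^2/2$ to each label at each step. The stationary covariance is then $s^2V_{\rm lab}$, where
$$V_{\rm lab}=\mathcal A(V_{\rm lab})+\frac{\gamma}{2B}G^2 .$$

**Proposition 1.** *If $G$ is stable, then*
$$\boxed{V=\frac n{2\gamma}I+V_{\rm lab}}\tag{3}$$
*Moreover, suppose that $G\succ0$ and $\gamma c_1\|H\|<2$. Put $\bar G=G\,(I-\frac{\gamma c_1}{2n}G)^{-1}$ and $u_i=\frac{\gamma c_2}2\bar G_{ii}$. If $\min_iu_i\ge1$, then $G$ is not stable. If $\max_iu_i<1$, then $G$ is stable and*
$$\frac{n\,\bar G}{4B(1-\min_iu_i)}\preceq V_{\rm lab}\preceq\frac{n\,\bar G}{4B(1-\max_iu_i)}.\tag{4}$$

*Proof.* For symmetric $U$,
$$U-\mathcal A(U)=\frac\gamma n(GU+UG)-\gamma^2G\,\mathbb E[DUD]\,G.\tag{5}$$
At $U=\frac n{2\gamma}I$ this equals $G-\frac\gamma{2B}G^2$, which gives (3). At $U=\bar G$ it equals $\frac{2\gamma}nG\,(I-\operatorname{diag}(u_i))\,G$, by (2).

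If $\min u_i\ge1$, then $\mathcal A^k(\bar G)\succeq\bar G$ for all $k$. If $\max u_i<1$, then $\mathcal A(\bar G)\preceq\kappa\bar G$ for some $\kappa<1$. Every symmetric matrix lies between two multiples of $\bar G$, so $G$ is stable. Applying the order-preserving map $\sum_k\mathcal A^k$ gives (4). ∎

### 3.3 Smooth Overparametrized Models

Let $\mathcal M=\{\theta:r=0,\ G\succ0\}$. This is a manifold with tangent projector $\Pi=I-J^\top G^{-1}J$. Let $\mathcal S$ be its open subset where $G$ is stable. For a symmetric $n\times n$ matrix $U$, define the tangent vector
$$b[U]=-\frac\gamma n\,\Pi\sum_{i=1}^n\nabla^2h_i\,J^\top G^{-1}Ue_i .$$
It is the mean displacement along $\mathcal M$ caused by residuals of covariance $U$. Let $\Theta$ be the diffusion on $\mathcal S$ with generator
$$\boxed{\mathcal L=\underbrace{\tfrac12\Delta_{\mathcal M}-\tfrac14\nabla_{\mathcal M}\log\det G\cdot\nabla_{\mathcal M}}_{\text{Langevin dynamics}}+\underbrace{b[V_{\rm lab}]\cdot\nabla_{\mathcal M}}_{\text{label-noise SGD}}}\tag{6}$$
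Its lifetime $\zeta$ is the limit of its exit times from the compact subsets of $\mathcal S$.

**Theorem 1.** *Fix $\gamma$, $B$ and $T>0$, and start $\Theta$ at $\theta_*\in\mathcal S$. Let $\theta^\tau$ be the piecewise linear path with $\theta^\tau(s^2k)=\theta_k$. For every open set $\mathcal E\subset C([0,T],\mathbb R^p)$,*
$$\liminf_{\tau\to0,\ \theta_0\to\theta_*}\mathbb P(\theta^\tau\in\mathcal E)\ \ge\ \mathbb P(\zeta>T,\ \Theta\in\mathcal E).$$
*In particular, $\theta^\tau$ converges in law to $\Theta$ if $\zeta=\infty$ almost surely. The same holds if per-sample gradients are clipped at any fixed threshold.*

*Proof.* See Appendix A.1, which also identifies $b[V_{\rm lab}]$ as the drift of label-noise SGD. ∎

The noise level only sets the speed, and the batch size enters only through the last term. By (4), at a fixed point of $\mathcal M$,
$$b[V_{\rm lab}]=-\frac{\gamma n}{8B}\nabla_{\mathcal M}\operatorname{tr}H+O(\gamma^2).$$
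This term is lost in the limit $\gamma\to0$. The next result shows that mean-square stability is the right condition in Theorem 1.

**Proposition 2.** *Let $B<n$ and $\theta_*\in\mathcal M$. Suppose that $\mathcal A$ has spectral radius greater than $1$ at $\theta_*$, and that no permutation of the examples makes $G(\theta_*)$ block diagonal. Then there are $q<2$ and a neighborhood of $\theta_*$ that Noisy-SGD leaves in $O(\tau^{-q})$ expected steps, from any starting point.*

*Proof.* See Appendix A.2. ∎

Such points are therefore left instantly on the time scale $\tau^{-2}$, including those where noiseless SGD can converge.

**Stationary law.** In the following case, the drift in (6) is a gradient at every step size.

**Theorem 2.** *Let $n\ge3$ and let each batch be one uniform example. Assume that $|\nabla h_1|=\dots=|\nabla h_n|$ on $\mathcal M$. Assume also that $\{r=0,\ \gamma\operatorname{tr}H\le2\}$ is a compact subset of $\mathcal M$, and that $2/\gamma$ is a regular value of $\operatorname{tr}H$ on $\mathcal M$. Then $\mathcal S=\{\theta\in\mathcal M:\gamma\operatorname{tr}H<2\}$ and $\zeta=\infty$ almost surely. As $t\to\infty$, the law of $\Theta_t$ converges in total variation to*
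$$\boxed{\pi(d\theta)\ \propto\ \Big(1-\frac\gamma2\operatorname{tr}H(\theta)\Big)^{n/2}\,\frac{\operatorname{vol}_{\mathcal M}(d\theta)}{\sqrt{\det G(\theta)}}}\tag{7}$$
*on the connected component of $\mathcal S$ that contains $\theta_*$.*

*Proof.* See Appendix A.3. ∎

By the coarea formula, the second factor is Lebesgue measure conditioned on $r=0$. Thus $\pi$ is a posterior whose prior is created by the algorithm.

The theorem covers all models $h_i(\theta)=\frac12\theta^\top A_i\theta$ with $A_i$ symmetric and $A_i^2=I$. For these models $\operatorname{tr}H=|\theta|^2$, and Sard's theorem gives the regularity assumptions for almost every $y$ and $\gamma$. Examples are DLNs with $\pm1$ inputs, and factorizations $h_i=\langle O_i,W_1W_2^\top\rangle$ with orthogonal measurement matrices $O_i$.

### 3.4 Noisy-SGD Training of DLNs

The inputs $x_1,\dots,x_n$ are independent and uniform in $\{\pm1\}^d$, and $y_i=\langle\beta^*,x_i\rangle$. The support $S$ of $\beta^*$ and its nonzero entries are fixed. The model is
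$$h_i(w)=\langle\beta,x_i\rangle,\qquad\beta=\tfrac12(w_+^2-w_-^2),\qquad w=(w_+,w_-)\in\mathbb R^{2d}.$$
Every coordinate of $w$ starts at $\alpha>0$. The test error is $|\beta-\beta^*|^2$, and $\operatorname{tr}H=|w|^2$.

Let $d,B,\gamma,\alpha$ depend on $n\to\infty$. Write $f\ll g$ if $(\log d)^Cf/g\to0$ for every $C$. Assume
$$n^2\ll d,\qquad B^2\ll n,\qquad c_1Bd\ll n^3,\qquad\frac B{\gamma n}\to\lambda\in(0,\infty),\qquad\frac{2d\alpha^2}n\to\nu\in(0,2\lambda).\tag{8}$$
The last condition says that the initialization is stable. For example, $d=n^{2.2}$, $\gamma=n^{-0.7}$ and $B\sim\lambda n^{0.3}$ are allowed for every $\lambda$. For single-example batches $c_1=0$, and $d$ may grow faster than any power of $n$.

**Theorem 3.** *Assume (8).*

*(a) With probability tending to $1$, SGD without injected noise converges to an interpolator. Its predictor satisfies $|\beta_\infty|\to0$ in probability.*

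*(b) Let $\beta^\lambda_j=\operatorname{sign}(\beta_j^*)\,(|\beta_j^*|-\lambda)_+$. For every $\delta>0$, the iterates of Noisy-SGD satisfy*
$$\lim_{n\to\infty}\ \liminf_{\tau\to0}\ \mathbb P\Big(|\beta_k-\beta^\lambda|+\Big|\frac{\gamma|w_k|^2}{2B}-1\Big|<\delta\ \text{ whenever }1\le\gamma^2\tau^2k\le d\Big)=1.$$
*The limiting test error is thus $|\beta^*|^2$ for SGD, while for Noisy-SGD it is*
$$\boxed{\sum_j\min\{|\beta_j^*|,\lambda\}^2,\qquad\lambda=\lim\frac B{\gamma n}}\tag{9}$$

*Proof.* The full proof is in Appendix B. We describe the mechanism here.

The injected noise inflates all $2d$ weights until $|w|^2$ approaches the stability threshold $2B/\gamma$. There the residual variance grows, and the induced label noise acts as a weight decay that cancels the inflation. The weights outside $S$ then form a kernel close to $(2B/\gamma)I$. This kernel competes with the weights in $S$ to fit the labels, and absorbs an amount $\min\{|\beta^*_j|,\lambda\}$ of each coefficient. ∎

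**Implicit bias.** The limit $\beta^\lambda$ is the population Lasso solution with penalty $\lambda$. It does not depend on $\nu$. It approaches $\beta^*$ as $\lambda\to0$, and it is zero once $\lambda\ge|\beta^*|_\infty$. Both sources of randomness matter: nothing is learned without the Gaussian noise, and nothing is learned above the critical batch size $\gamma n|\beta^*|_\infty$.

## 4 Relation to Experiments

We report no new experiments. Theorem 3 gives a rigorous counterpart to two findings of Sander et al. (2024): injected noise can improve sparse recovery, and test error grows with the batch size at fixed $\tau$.

Their third finding is that the gap survives when the injected noise is longer than the gradient. In the setting of Theorem 2, let $\varrho(\theta)$ be the ratio of the mean squared norms of $J^\top Dr$ and $\tau Z$, when $r$ has covariance $s^2V$. With $m=1-\frac\gamma2\operatorname{tr}H$, Proposition 1 gives $\operatorname{tr}V=n^2/(2\gamma m)$. Hence $\varrho=n(1-m)/(pm)$, and the prior in (7) equals
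$$\big(1+p\,\varrho(\theta)/n\big)^{-n/2}.$$
The prior already acts at exponential order in $n$ when $\varrho$ is of order $n/p$. In a heavily overparametrized model, a gradient much shorter than the noise can therefore still determine the bias.

## 5 Conclusion

At an interpolator, mini-batch noise vanishes and SGD stops. Isotropic noise keeps the residuals away from zero, and mini-batching turns them into label noise of variance $n\gamma\tau^2/2$. The resulting drift has the same order as the Brownian motion along the interpolators, so it survives as $\tau\to0$. This yields a limit theorem for general models, an explicit stationary law, and an exact test error as a function of the batch size.

## 6 Discussion

**An optimization perspective.** The limit $\tau\to0$ is taken first, and we give no rate. Theorem 1 says nothing after $\zeta$, although Theorems 2 and 3 show that the boundary is avoided in their settings. Theorem 3 uses $\pm1$ inputs, and we do not claim that the growth conditions in (8) are necessary. ImageNet classifiers lie outside our assumptions, so the comparison in Section 4 is qualitative.

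**A privacy perspective.** Theorem 1 covers the clipped update of DP-SGD, but in a limit where clipping is inactive and the privacy guarantee is vacuous. Our results explain an optimization effect and make no privacy claim. The regime where the clipping threshold shrinks with $\tau$ remains open.

# Supplementary Materials

## A Smooth Overparametrized Models

In A.1 and A.2 we replace $Z$ by $Z\mathbf 1\{|Z|\le s^{-1/2}\}$. This changes a step with probability at most $e^{-c/s}$. The new variable is symmetric, has bounded moments, and has covariance $(1-O(s))I$. A prime denotes the next iterate, $\mathbb E_k$ is conditional expectation at the current one, and $A=I-\gamma GD$. Constants do not depend on $s$.

### A.1 Proof of Theorem 1

**Localization.** Fix an open, relatively compact set $\mathcal O\subset\mathcal S$ containing $\theta_*$, and a tubular neighborhood of a slightly larger such set. In this tube, let $\bar\theta$ be the normal projection of $\theta$ on $\mathcal M$. Matrices are evaluated at $\bar\theta$ unless stated otherwise. Then $|r|\asymp|\theta-\bar\theta|$ and
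$$\theta-\bar\theta=J^\top G^{-1}r+O(|r|^2).$$
Let $\mathcal T$ be the open tube of small radius $\rho$ over $\mathcal O$. Stop at the first index $k_*$ with $\theta_{k_*}\notin\mathcal T$ or $s^2k_*\ge T$. For small $\rho$ and $s$, clipping is inactive in $\mathcal T$, and a step from $\mathcal T$ stays in the larger tube. Taylor's formula gives
$$r'=Ar+sJZ+O(|r|^2+s^2|Z|^2).\tag{10}$$

**A moment above two.** On $\mathcal S$, the matrix $Q=(\mathrm{Id}-\mathcal A^*)^{-1}I$ is smooth and positive definite. With $|r|_Q^2=r^\top Qr$, it satisfies $\mathbb E|Ar|_Q^2=|r|_Q^2-|r|^2$. Since $A$ is bounded, there are $q\in(2,3]$ and $c>0$ such that, uniformly on the tube,
$$(\mathbb E|Ar|_Q^q)^{1/q}\le(1-2c)|r|_Q.$$
The matrix $Q$ changes by $O(\rho+\sqrt s)$ in one step. For small $\rho$ and $s$, (10) and Minkowski's inequality give
$$(\mathbb E_k|r'|_{Q'}^q)^{1/q}\le(1-c)|r|_Q+Cs .$$
By convexity, $\mathbb E_k|r'|_{Q'}^q\le(1-c)|r|_Q^q+Cs^q$. Summing over $k$,
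$$\mathbb E\sum_{k\le k_*}|r_k|^q\le C(|r_0|^q+s^{q-2})\longrightarrow0.\tag{11}$$
Thus $\max_{k\le k_*}|r_k|\to0$ in probability. Also, errors of size $O(|r_k|^3+s^3)$ have a sum that tends to $0$ in $L^1$. We write $\simeq$ for equality up to such an error.

**One step along the manifold.** Let $\varphi\in C^\infty(\mathcal S)$ and $\psi(\theta)=\varphi(\bar\theta)$. The function $\psi$ is constant on normal fibers, which has three consequences:

- $\nabla\psi(\theta)$ is tangent at $\bar\theta$ and equals $\nabla_{\mathcal M}\varphi+O(|r|)$.
- $\nabla^2\psi(\bar\theta)$ vanishes on pairs of normal vectors.
- $\operatorname{tr}\nabla^2\psi(\bar\theta)=\Delta_{\mathcal M}\varphi$.

The mean step is
$$-\frac\gamma nJ(\theta)^\top r=-\frac\gamma n\Big(J^\top r+\sum_ir_i\nabla^2h_i\,J^\top G^{-1}r\Big)+O(|r|^3).$$
The vector $J^\top r$ is normal, so it is orthogonal to $\nabla\psi(\theta)$. The step itself is $-\gamma J^\top Dr+sZ+O(|r|^2)$, and its first term is also normal. A second-order expansion gives
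$$\mathbb E_k\psi(\theta')-\psi(\theta)\simeq r^\top\Xi r+\frac{s^2}2\Delta_{\mathcal M}\varphi,$$
where the symmetric matrix $\Xi$ is defined by $\operatorname{tr}(\Xi U)=b[U]\cdot\nabla_{\mathcal M}\varphi$.

**The corrector.** Let $\Phi=(\mathrm{Id}-\mathcal A^*)^{-1}\Xi$, a smooth function of $\bar\theta$. By (10),
$$\mathbb E_k[r'^\top\Phi'r']-r^\top\Phi r\simeq-r^\top\Xi r+s^2\operatorname{tr}(\Phi G),$$
and $\operatorname{tr}(\Phi G)=\operatorname{tr}(\Xi V)=b[V]\cdot\nabla_{\mathcal M}\varphi$. Moreover
$$\nabla\log\det G=2\sum_i\nabla^2h_i\,J^\top G^{-1}e_i,$$
so (3) gives $b[V]=-\frac14\nabla_{\mathcal M}\log\det G+b[V_{\rm lab}]$. The function $\Psi=\psi+r^\top\Phi r$ therefore satisfies
$$\mathbb E_k\Psi(\theta')-\Psi(\theta)\simeq s^2\mathcal L\varphi(\bar\theta).\tag{12}$$

**Passing to the limit.** By (11) and (12), the stopped process
$$\varphi(\bar\theta_k)-\varphi(\bar\theta_0)-s^2\sum_{l<k}\mathcal L\varphi(\bar\theta_l)$$
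is a martingale up to a uniformly vanishing error. Since $|\Psi(\theta')-\Psi(\theta)|\le C(|r|^2+s|Z|)$, its increments have conditional second moment at most $C(|r|^4+s^2)$ and fourth moment at most $C(|r|^8+s^4)$.

By (11), these martingales are bounded in $L^2$ and their largest jump vanishes. Their predictable quadratic variations are tight with continuous limits, which implies tightness of the martingales (Jacod and Shiryaev, 2003, Theorem VI.4.13). Taking coordinate functions for $\varphi$ shows that the stopped paths are tight.

Let $(Y,t_*)$ be a limit point of the stopped path and $s^2k_*$. Then $\varphi(Y_t)-\int_0^{t\wedge t_*}\mathcal L\varphi(Y_u)\,du$ is a martingale for every $\varphi$. If $t_*<T$, then $Y_{t_*}\notin\mathcal O$, because the residuals vanish uniformly. A stopped martingale problem with smooth coefficients has a unique solution (Ethier and Kurtz, 1986, Section 4.6). So $Y$ and $\Theta$ have the same law up to their exit from $\mathcal O$.

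The paths of $\mathcal E$ that remain in $\mathcal T$ form an open set, on which stopping has no effect. The portmanteau theorem gives
$$\liminf\mathbb P(\theta^\tau\in\mathcal E)\ge\mathbb P\big(\Theta\in\mathcal E,\ \Theta([0,T])\subset\mathcal O\big).$$
Let $\mathcal O$ increase to $\mathcal S$. ∎

**Label noise.** With label noise $\xi$ of variance $n\gamma\tau^2/2$ in place of injected noise, $sZ$ becomes $-\gamma J(\theta)^\top D\xi$. This vector is centered, and normal up to $O(|r||\xi|)$. The same computation then has no Laplacian term, and $V$ is replaced by $V_{\rm lab}$. The limiting generator is $b[V_{\rm lab}]\cdot\nabla_{\mathcal M}$.

### A.2 Proof of Proposition 2

We use a moment Lyapunov function, in the spirit of Chemnitz and Engel (2024). Matrices are evaluated at $\theta_*$. By the Perron–Frobenius theorem for cones, there is a nonzero $Q\succeq0$ with $\mathbb E[A^\top QA]=\kappa Q$, where $\kappa>1$ is the spectral radius.

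We first show that $Q\succ0$. Its kernel is invariant under every possible $A$. Since $B<n$, the possible $D$ span all diagonal matrices, so the kernel is invariant under each $Ge_ie_i^\top$. If it contains a vector with nonzero $i$-th entry, it contains $Ge_i$. By the assumption on $G$, it then contains every column of $G$. This contradicts $Q\ne0$.

Since $A$ is bounded, there are $q\in(1,2)$ and $c>0$ with $(\mathbb E|Ar|_Q^q)^{1/q}\ge(1+3c)|r|_Q$. By symmetry of $Z$, the $L^q$ norm of $|Ar+sJZ|_Q$ is at least that of $|Ar|_Q$ and at least that of $|sJZ|_Q$.

In a ball of radius $\rho$ around $\theta_*$, the difference between $r'$ and $Ar+sJZ$ is $O((\rho+s)(|r|+s))$ in $L^q$. For small $\rho$ and $s$, and some $c'>0$, we get
$$(\mathbb E_k|r'|_Q^q)^{1/q}\ge(1+c)|r|_Q+c's .$$
So $(1+c)^{-qk}|r_k|_Q^q$, stopped at the exit time $k_*$ of the ball, is a bounded submartingale. Its mean at time $1$ is at least $c''s^q$. For every $K\ge1$,
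$$c''s^q\le C\,\mathbb P(k_*\le K)+C(1+c)^{-qK}.$$
Take $K$ to be a large multiple of $\log(1/s)$. Then $\mathbb P(k_*\le K)$ is at least a constant times $s^q$, from every starting point in the ball. Removing the truncation of $Z$ costs at most $Ke^{-c/s}$. The Markov property gives $\mathbb Ek_*=O(s^{-q}\log(1/s))$, and a slightly larger $q$ absorbs the logarithm. ∎

### A.3 Proof of Theorem 2

Here $c_1=0$, $c_2=1$ and $u_i=\frac\gamma2\operatorname{tr}H=:1-m$. Proposition 1 gives $\mathcal S=\{m>0\}$ and $V_{\rm lab}=nG/(4m)$. Since $b[G]=-\frac\gamma2\nabla_{\mathcal M}\operatorname{tr}H$,
$$b[V_{\rm lab}]=\frac n4\nabla_{\mathcal M}\log m .$$
Hence $\mathcal L=\frac1{2f}\operatorname{div}_{\mathcal M}(f\,\nabla_{\mathcal M})$, where $f$ is the density in (7).

Let $\mathcal L_0$ be the Langevin part of (6), which is smooth on $\mathcal M$. Then
$$\mathcal L(-\log m)=-\frac{\mathcal L_0m}m-\frac{n-2}4\,\frac{|\nabla_{\mathcal M}m|^2}{m^2}.$$
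This is bounded above on $\mathcal S$, because $\{m\ge0\}$ is compact and $\nabla_{\mathcal M}m\ne0$ on $\{m=0\}$. The function $-\log m$ is nonnegative and has compact sublevel sets. Dynkin's formula therefore gives $\zeta=\infty$.

The diffusion is non-explosive and symmetric for the finite measure $\pi$, so $\pi$ is invariant. By ellipticity, it has a smooth positive transition density on each connected component. Doob's theorem then gives convergence in total variation. ∎

## B Diagonal Linear Network

### B.1 Notation and Tools

Put $L=\log d$, $\varepsilon=n/d$ and $R=2B/\gamma$. By (8),
$$R/n\to2\lambda,\qquad\gamma\asymp B/n,\qquad n\gg1,\qquad\varepsilon+\gamma\ll n^{-1/2}.$$
Constants may depend on $\beta^*,\lambda,\nu$, and $\tilde O$ hides powers of $L$.

Let $X$ be the $n\times d$ design matrix, with columns $X_j$. For an index $a=(j,\pm)$, put $z_a=\pm X_j$ and $v_a=w_a^2$. The columns of $J$ are $w_az_a$, and
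$$r=\frac12\sum_av_az_a-y,\qquad G=\sum_av_az_az_a^\top .$$
Every diagonal entry of $G$ equals $N=\sum_av_a$. We put $m=1-N/R$. Note that $|y|\le C\sqrt n$.

With probability tending to $1$,
$$\|XX^\top-dI\|\le C\sqrt{nd},\qquad\max_{j\ne l}|\langle X_j,X_l\rangle|\le C\sqrt{nL},\qquad\sup_{|e|=1}\sum_a\langle z_a,e\rangle^4\le Cd .\tag{13}$$
The first bound is Theorem 4.6.1 of Vershynin (2018), and the second follows from Hoeffding's inequality. For the third, $X\mapsto\|X^\top e\|_4$ is convex and $1$-Lipschitz, with mean at most $(3d)^{1/4}$. Talagrand's convex concentration inequality and a $\frac12$-net of size $5^n$ bound its supremum over $e$ by $C(d^{1/4}+\sqrt n)\le Cd^{1/4}$.

We fix a design satisfying (13). Hölder's inequality gives, for every $\mu\in\mathbb R^n$ and unit $e$,
$$\sum_a|\langle z_a,\mu\rangle|\,\big(1+\langle z_a,e\rangle^2\big)\le Cd\,|\mu| .\tag{14}$$

**Lemma 1.** *Let $M$ be a continuous martingale on $[0,T]$ with $d\langle M\rangle\le\vartheta\,dt$, and let $\kappa,x>0$. The following holds outside an event of probability at most $2(1+\kappa T/x)e^{-\kappa x/(8\vartheta)}$. Suppose that $dU=f\,dt+dM$ on a subinterval starting at $t_0$, and that $f\le-\kappa$ whenever $U\ge U_\star$. Then, on that subinterval,*
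$$U_t\le\max\{U_\star,\ U_{t_0}-\kappa(t-t_0)/2\}+x .$$

*Proof.* Fix $t'$. By the exponential martingale inequality, $|M_t-M_{t'}|\le x/4+\kappa(t-t')/4$ for all $t\ge t'$, except with probability $2e^{-\kappa x/(8\vartheta)}$. A union bound over a grid of spacing $x/\kappa$ gives $M_t-M_{t'}\le x+\kappa(t-t')/2$ for all $t'\le t$. Apply this at the last time $t'\le t$ with $U_{t'}\le U_\star$, or at $t_0$ if there is none. ∎

The exceptional event depends only on $M$, so the subinterval may be random.

### B.2 SGD without Injected Noise

**Lemma 2.** *With probability tending to $1$, noiseless SGD converges to an interpolator $w^\infty$ at which*
$$\max_av_a\le L\varepsilon,\qquad\|G-2d\alpha^2I\|\le L\sqrt n .\tag{15}$$

*Proof.* Let $k_*$ be the first index at which (15) fails or $|r_k|>L\sqrt n$. By (13), $k_*>0$. The update is $w_a'=w_a(1-\gamma\langle z_a,Dr\rangle)$. Hence $r'=(I-\gamma GD)r+g$, where
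$$g=\frac{\gamma^2}2\sum_av_a\langle z_a,Dr\rangle^2z_a .$$
Before $k_*$, (14) gives $|g|\le C\gamma^2Ln|Dr|^2$. Thus $|g|\le|r|$ and $\mathbb E_k|g|\le C\gamma L|r|^2/n=o(\gamma)|r|$. Also $\|\gamma GD\|\le C$ and $\|G/n-\nu I\|\to0$. Therefore
$$\mathbb E_k|r'|^2\le\Big(1-\gamma\nu\Big(2-\frac\nu\lambda\Big)+o(\gamma)\Big)|r|^2\le(1-c\gamma)|r|^2 .$$
It follows that $\mathbb E[|r_k|^2;\,k<k_*]\le Cn(1-c\gamma)^k$, and that $\sup_{k\le k_*}|r_k|=O_{\mathbb P}(\sqrt n)$.

Put $\mu_k=\gamma\sum_{l<k}D_lr_l$. Its compensator has expected total variation at most $\frac\gamma n\sum_l\mathbb E[|r_l|;\,l<k_*]=O(n^{-1/2})$. Its martingale part has second moment $O(\gamma/B)=O(1/n)$. So $\sup_{k\le k_*}|\mu_k|=O_{\mathbb P}(n^{-1/2})$.

Put $q_k=\gamma\|D_kr_k\|_1$, which bounds $\gamma|\langle z_a,D_kr_k\rangle|$ for all $a$. By (2), $\mathbb E_kq_k^2\le2\gamma^2|r_k|^2/n$. Hence $\sum_{k<k_*}q_k^2=O_{\mathbb P}(\gamma)$, and all these $q_k$ are below $\frac12$ with probability tending to $1$. Taking logarithms in the update gives, uniformly in $a$ and $k\le k_*$,
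$$v_a=\alpha^2\exp\big(-2\langle z_a,\mu_k\rangle+O_{\mathbb P}(\gamma)\big).$$
The exponent is $O_{\mathbb P}(1)$, so
$$|v_a-\alpha^2|\le O_{\mathbb P}(\varepsilon)\,\big(|\langle z_a,\mu_k\rangle|+\gamma\big).$$
By (13) and (14), $\max_av_a=O_{\mathbb P}(\varepsilon)$ and $\|G-2d\alpha^2I\|=O_{\mathbb P}(\sqrt n)$, uniformly in $k\le k_*$. Since $L\to\infty$, we have $k_*=\infty$ with probability tending to $1$. On that event $\sum_k|r_k|<\infty$ almost surely, so the iterates converge to an interpolator. ∎

By (15), $|\beta_\infty|^2\le dL^2\varepsilon^2\to0$. This proves Theorem 3(a).

### B.3 Coefficients of the Diffusion

Let $\ell_a=z_a^\top G^{-1}z_a$. Since $\nabla^2h_i=\operatorname{diag}((z_a)_i)_a$, the drift $b[V]$ is the tangent projection of the vector with entries $-\frac\gamma nw_a\,z_a^\top G^{-1}Vz_a$. Multiply (5) at $U=V$ by $G^{-1}$ on both sides and use (2). This gives
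$$\frac\gamma nz_a^\top G^{-1}Vz_a=\frac{\ell_a}2+\Lambda+\Lambda_a,\qquad\Lambda=\frac{\gamma^2c_2}{2n}\operatorname{tr}V,\qquad\Lambda_a=\frac{\gamma^2c_1}{2n^2}z_a^\top Vz_a .$$
Normal vectors have the form $(w_a\langle z_a,\mu\rangle)_a$, and $\Pi_{aa}=1-v_a\ell_a$.

From now on, time is measured in units of $\varepsilon$. Put $\omega=\varepsilon\Lambda$ and $\eta_a=\varepsilon(\ell_a+\Lambda_a)$. Itô's formula for the diffusion (6) gives
$$dv_a=\big[\varepsilon+2v_a(\langle z_a,\mu\rangle-\omega-\eta_a)\big]dt+dM_a,\qquad dM_a=2\sqrt\varepsilon\,w_a(\Pi\,dW)_a,\tag{16}$$
where $W$ is a standard Brownian motion. For any constants $g_a$,
$$d\Big\langle\sum_ag_aM_a\Big\rangle\le4\varepsilon\sum_ag_a^2v_a\,dt.\tag{17}$$
The vector $\mu$ is determined by the constraint $\sum_av_az_a=2y$. As $\sum_az_a=0$,
$$\mu=2\omega\,G^{-1}y+G^{-1}\sum_a\eta_av_az_a .\tag{18}$$

Let $O=\{(j,\pm):j\notin S\}$ and $F=\sum_{a\in O}v_a(z_az_a^\top-I)$. Put $\xi_j=v_{j,+}+v_{j,-}$. Let $\mathcal K$ be the compact set of interpolators such that:

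- (K1) $m\ge\varepsilon/8$ and $N\ge\nu n/2$;
- (K2) $v_a\le L^3\varepsilon$ for $a\in O$;
- (K3) $v_a\le20|\beta^*|_\infty+11$ for $a\notin O$;
- (K4) $\|F\|\le L^4\sqrt n$.

**Lemma 3.** *For large $n$, $\mathcal K\subset\mathcal S$. Uniformly on $\mathcal K$ and in $a$ and $j$,*
$$\omega=(1+o(1))\frac\varepsilon{4\lambda m},\qquad0\le\eta_a\le C(\varepsilon+\gamma),\qquad|\mu|\le\frac C{\sqrt n},\qquad\langle X_j,\mu\rangle=\frac{2\omega\beta_j^*}{\xi_j+N/n}+o(1).$$

*Proof.* We have
$$G=NI+F+\sum_{j\in S}\xi_j(X_jX_j^\top-I).\tag{19}$$
Hence $cnI\preceq G\preceq CnI$, $\ell_a\le C$, and $|(G-NI)e_i|^2=\tilde O(n)$ for each $i$.

In Proposition 1, $\bar G=f(G)$ with $f(x)=x/(1-\frac{\gamma c_1}{2n}x)$. On $[0,\|G\|]$ we have $0\le f''\le C\gamma c_1/n$. The spectral measure of $G$ at $e_i$ has mean $N$ and variance $\tilde O(n)$. So $\bar G_{ii}=f(N)+\tilde O(\gamma c_1)$. Using $c_2+c_1/n=1/B$, we get
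$$1-u_i=\frac m{1-\gamma c_1N/(2n)}+\tilde O\Big(\frac{c_1\gamma^2}B\Big)=(1+o(1))\,m .$$
The last step uses $c_1\gamma^2/B\asymp c_1B/n^2\ll\varepsilon\le8m$.

Thus $G$ is stable. Equations (3) and (4) give
$$\operatorname{tr}V=(1+o(1))\frac{n^2}{2\gamma m},\qquad\|V\|\le\frac{Cn}{\gamma m}.$$
Since $Bc_2\to1$, the claims on $\omega$ and $\eta_a$ follow. In particular $\omega\le C$.

The second term of (18) has norm at most $\|G^{-1}J\|\,|w|\max_a\eta_a\le C(\varepsilon+\gamma)\ll n^{-1/2}$. For the first term, put
$$\mu^\circ=\frac1n\sum_{j\in S}\frac{\beta_j^*}{\xi_j+N/n}X_j .$$
Then $|\mu^\circ|\le C/\sqrt n$. By (19) and (13), $|G\mu^\circ-y|=\tilde O(1)$, so $|G^{-1}y-\mu^\circ|=\tilde O(1/n)$. Taking inner products with $X_j$ and using (13) gives the last two claims. ∎

### B.4 The Diffusion Stays in $\mathcal K$

Start the diffusion at an interpolator satisfying (15). At that point $m\to1-\nu/(2\lambda)>0$ and $\|F\|\le CL\sqrt n$, so (K1)–(K4) hold strictly. Stop at time $T=d^2$, or when one of these inequalities first becomes an equality.

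We show that all four remain strict with probability tending to $1$. The diffusion then stays in $\mathcal K$ until time $T$, and its lifetime exceeds $T$. In each use of Lemma 1, the prefactor is polynomial in $d$.

**(K1).** Sum (16) over $a$. Since $\sum_av_a\langle z_a,\mu\rangle=2\langle y,\mu\rangle=O(1)$, the drift of $N$ is $2n-2\omega N+o(n)$. By Lemma 3 and (17), the drift of $m$ is
$$\frac1{2\lambda}\Big(\frac\varepsilon m-2\Big)+o(1),$$
and its quadratic variation has rate at most $C/d$.

Apply Lemma 1 with $\kappa=1/(4\lambda)$ and $x=\varepsilon/16$, first to $-m$ with $U_\star=-\varepsilon/4$, then to $m$ with $U_\star=\varepsilon$. The exponent is of order $n\gg1$. We obtain
$$\frac{3\varepsilon}{16}\le m_t\le\max\Big\{\varepsilon,\ m_0-\frac t{8\lambda}\Big\}+\frac\varepsilon{16}.$$
So (K1) stays strict. Moreover, for $t\ge t_1:=8\lambda$,
$$m\le2\varepsilon,\qquad N/n=2\lambda+o(1),\qquad\omega\ge\omega_0:=\frac1{10\lambda}.\tag{20}$$

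To cover the times before $t_1$, we use the weight $\chi(t)=e^{-2\omega_0\min(t,t_1)}\in[\frac15,1]$. Multiplying (16) by $\chi$ replaces the decay rate $\omega$ by $\omega+\omega_0\mathbf 1\{t<t_1\}$, which is always at least $\omega_0$.

**(K2).** For $a\in O$, Lemma 3 gives $\langle z_a,\mu\rangle=o(1)$. So $U=\chi v_a$ has drift at most $\varepsilon-\omega_0U$, and we may take $\vartheta=4L^3\varepsilon^2$. Choose $U_\star=x=L^3\varepsilon/20$ and $\kappa=\omega_0U_\star/2$. The exponent is of order $L^3$, which allows a union bound over $a$. We get $v_a\le L^3\varepsilon/2$.

**(K3).** Let $a\notin O$. If $v_a\ge4|\beta^*|_\infty$, then $|\langle z_a,\mu\rangle|\le\omega/2+o(1)$. So $U=\chi v_a$ has drift at most $-\omega_0/4$ above $U_\star=4|\beta^*|_\infty+1$. Here $\vartheta=C\varepsilon$. With $x=1$ we get $v_a\le20|\beta^*|_\infty+10$.

**(K4).** Fix a unit vector $e$ and put $g_a=\langle z_a,e\rangle^2-1$, so that $e^\top Fe=\sum_{a\in O}g_av_a$. Its drift is
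$$-2\omega\,e^\top Fe+\varepsilon\sum_{a\in O}g_a+2\sum_{a\in O}g_av_a\big(\langle z_a,\mu\rangle-\eta_a\big).$$
By (13), the second term is $O(\varepsilon\sqrt{nd})=O(\sqrt n)$. By (K2), (14) and Lemma 3, the third is $O(L^3\sqrt n)$. By (17) and (13), the quadratic variation has rate at most $CL^3\varepsilon^2d\le1$.

Apply Lemma 1 to $U=\pm\chi\,e^\top Fe$, with $U_\star=x=L^4\sqrt n/40$ and $\kappa=\omega_0U_\star$. The exponent is at least $cL^8n$, which allows a union bound over a $\frac14$-net of size $9^n$. On the net, $|e^\top Fe|\le L^4\sqrt n/4$. Hence $\|F\|\le L^4\sqrt n/2$.

### B.5 Proof of Theorem 3(b)

**Outside the support.** By (K2), $\sum_{j\notin S}\beta_j^2\le dL^6\varepsilon^2\to0$.

**On the support.** Fix $j\in S$, and assume by symmetry that $\beta_j^*>0$. Write $v_\pm=v_{j,\pm}$ and $v_*=2(\beta_j^*-\lambda)_+$. By Lemma 3 and (20), after time $t_1$ the drift of $v_\pm$ is
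$$\varepsilon+2v_\pm\Big[\omega\Big(\frac{\pm2\beta_j^*}{v_++v_-+2\lambda}-1\Big)+o(1)\Big].$$
The quadratic variation has rate at most $4\varepsilon v_\pm\le C\varepsilon$.

Fix a small $\delta'>0$, on which constants may now depend. The drift of $v_-$ is below a negative constant when $v_-\ge\delta'/2$. The same holds for $v_+$ when $v_+\ge v_*+\delta'$. By Lemma 1, there is a constant $t_2\ge t_1$ such that, with probability tending to $1$,
$$v_-\le\delta'\quad\text{and}\quad v_+\le v_*+2\delta'\qquad\text{on }[t_2,T].\tag{21}$$
This suffices if $v_*=0$.

Otherwise take $\delta'<v_*/5$. While (20) and (21) hold and $v_+\le v_*-2\delta'$, the drift of $v_+$ is at least $\varepsilon+cv_+$. By Itô's formula, the drift of $\sqrt{v_++\varepsilon}$ is then at least
$$\frac{(\varepsilon+cv_+)(v_++\varepsilon)-\varepsilon v_+}{2(v_++\varepsilon)^{3/2}}\ge c'\sqrt\varepsilon .$$
Start at $t_2$ and stop when $v_+\ge v_*-2\delta'$, when (20) or (21) fails, or at the stopping time of B.4. Optional stopping bounds the expected duration by $C\varepsilon^{-1/2}$. So, with probability tending to $1$, $v_+\ge v_*-2\delta'$ at some time in $[t_2,1/(2\varepsilon)]$.

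From that time on, apply Lemma 1 to $-v_+$ with $U_\star=-(v_*-2\delta')$ and $x=\delta'$, until $v_+$ first reaches $v_*-4\delta'$. It gives $v_+\ge v_*-3\delta'$, so that level is never reached.

Since $\beta_j=(v_+-v_-)/2$ and $\delta'$ is arbitrary, $|\beta-\beta^\lambda|+|m|\to0$ in probability, uniformly on $[1/(2\varepsilon),T]$. In the time units of Theorem 1, this interval contains $[\frac12,d]$. All estimates are uniform over starting points satisfying (15).

**Back to the algorithm.** Fix $n$ and the design. Let $\mathcal E$ be the open set of paths on $[0,d]$ with $|\beta-\beta^\lambda|+|m|<\delta$ throughout $[\frac12,d]$.

Run Noisy-SGD and noiseless SGD with the same batches. At any fixed step, their difference tends to $0$ with $\tau$. We can therefore choose $k_\tau\to\infty$ so slowly that $s^2k_\tau\to0$ and the difference at step $k_\tau$ tends to $0$ in probability. On the event $\Omega_n$ of Lemma 2, $w_{k_\tau}\to w^\infty\in\mathcal S$ in probability.

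Apply the Markov property at step $k_\tau$, then Theorem 1 and Fatou's lemma along almost surely convergent subsequences. The lower limit as $\tau\to0$ of the probability in Theorem 3(b) is at least
$$\mathbb E\big[\mathbf 1_{\Omega_n}\,\mathbb P_{w^\infty}(\zeta>d,\ \Theta\in\mathcal E)\big].$$
This tends to $1$ as $n\to\infty$, uniformly over designs satisfying (13). These designs have probability tending to $1$. ∎
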